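# A Short Proof of the Generalization Bounds for Learning With ℓ¹-Regularizer From Uniformly Ergodic Markov Samples

Claude

*Autonomous unpublished manuscript*

**Abstract—** Gong, Zou, and Xu gave two generalization bounds for least square regression with ℓ¹-regularizer (ℓ¹-LSR) trained on a uniformly ergodic Markov chain (u.e.M.c). We derive both from one short, self-contained argument. The setting is that of their proofs: bounded outputs, a Hölder kernel, and polynomial bounds on the regularization error, the metric entropy, and the mass of small balls. The only probabilistic tools are conditioning, Markov's inequality, and the union bound. No mixing theory is used, and the sample is never shown to be dense in the input space. For $m$ observations, the argument allows any initial distribution and an effective sample size of order $m/\log m$.

**Index Terms—** ℓ¹ regularization, generalization bound, least square regression, uniformly ergodic Markov chains.

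## I. Introduction

The kernel version of the Lasso fits a linear combination of kernel functions centered at the observed inputs and penalizes the ℓ¹ norm of the coefficients. Its hypothesis space is therefore random. Wu and Zhou [1] accounted for this randomness by an additional term, the hypothesis error. For independent and identically distributed (i.i.d.) samples, Xiao and Zhou [2] bounded this term by showing that the inputs are dense at a suitable scale and then moving the centers of a comparison function to nearby inputs. Shi *et al.* [3] obtained sharper rates for smooth kernels.

Gong, Zou, and Xu [4] treated u.e.M.c samples. Their first theorem has an effective sample size of order $\sqrt m$. Their second has effective sample size $m^{\alpha/(\alpha+1)}$ under a further mixing assumption with exponent $\alpha$. The proofs import two Bernstein inequalities, for β-mixing and α-mixing sequences, and two uniform ratio inequalities. They also use Rosenblatt's mixing theorem, a root estimate, and the density lemma of [2].

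Stronger concentration results are available. Hang and Steinwart [5] proved a Bernstein inequality with only a logarithmic loss for a class of stationary mixing processes. Paulin [6] and Huang and Li [7] proved Bernstein inequalities for Markov chains by operator methods. Substituting one of these into [4] would shift work to the cited proof and leave the density step in place. We show that much less is needed. The contributions are as follows.

1. One elementary lemma, proved in a few lines, replaces all four concentration inequalities. It is applied only to fixed functions.
2. The density step is removed. We discard those centers of the comparison function that have no input nearby. Their total coefficient weight has small expectation, so Markov's inequality controls the loss.
3. Both theorems of [4] become special cases of one bound, with the same exponents and logarithmic factors. The bound uses the boundedness, Hölder, and polynomial conditions of Sections II and III. It does not use the interior cone condition or the extra mixing assumption of [4].

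Several ingredients are classical. Splitting a sum into residue classes and recombining them by convexity goes back to Hoeffding [8]. It appears in [5] and [9] for mixing sequences and in Chung *et al.* [10] for Markov chains. Our classes are spaced widely enough that one conditional expectation replaces the spectral estimates of [10]. Combining a finite net with the variance bound for the square loss is standard [11], [12]. Moving centers comes from [1], [2], [4], and averaging the weight of empty cells is familiar from nearest neighbor analysis [13, Ch. 19].

Section II fixes the setting, Section III states the bounds, and Section IV concludes. Appendix A proves the tools, and Appendix B proves the theorem.

## II. Preliminaries

### A. Stochastic Input Processes

Let $X\subset\mathbb R^d$ be compact, let $M>0$, and put $Z=X\times[-M,M]$. The sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ consists of the first $m$ states of a time-homogeneous Markov chain on $Z$. Its transition kernel is $P$, and its initial distribution is arbitrary.

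**Definition 1:** The chain is *uniformly ergodic*, with stationary distribution $\rho$, if there are $r\ge0$ and $0<\varphi<1$ such that
$$
\|P^n(z,\cdot)-\rho\|_{TV}:=2\sup_{S}|P^n(z,S)-\rho(S)|\le r\varphi^n\qquad(z\in Z,\ n\ge1).\tag{1}
$$

Throughout, $k$ is the least positive integer with $r\varphi^k\le 1/(3m)$. Thus $k=O(\log(m+1))$.

### B. Learning With ℓ¹ Regularizer

Let $\rho_X$ be the marginal of $\rho$ on $X$, and let $f_\rho(x)=\int y\,d\rho(y|x)$. The generalization error and the empirical error are
$$
\mathcal E(f)=\int_Z(f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
Let $K:X\times X\to\mathbb R$ be continuous. Write $K_u=K(\cdot,u)$ and $\kappa=\sup|K|$.

**Definition 2:** Let $\mathcal H_{K,\mathbf z}$ be the span of $K_{x_1},\dots,K_{x_m}$, and let
$$
\Omega_{\mathbf z}(f)=\inf\Big\{\sum_{i=1}^m|c_i|: f=\sum_{i=1}^m c_iK_{x_i}\Big\}.
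$$
For $\lambda>0$, the ℓ¹-LSR estimator is any
$$
f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{2}
$$
Predictions are clipped by $\pi(f)=\max\{-M,\min\{f,M\}\}$.

**Definition 3:** The space $\mathcal H_0$ consists of the functions $f=\sum_{j\ge1}a_jK_{u_j}$ with $u_j\in X$ and $\sum_j|a_j|<\infty$. The norm $\|f\|$ is the infimum of $\sum_j|a_j|$ over all such representations. Its unit ball is $B_1$, and $\mathcal N(B_1,\eta)$ is the least size of an $\eta$-net of $B_1$ in the uniform norm.

In particular, $\|f\|\le\Omega_{\mathbf z}(f)$ for $f\in\mathcal H_{K,\mathbf z}$.

## III. Bounds of Generalization Performance

We use the four conditions (15), (18), (20), and (21) of [4]. They concern capacity, approximation, the mass of balls (condition $L_\tau$), and regularity of the kernel:
$$
\log\mathcal N(B_1,\eta)\le c_s\eta^{-s}\qquad(\eta>0),\tag{3}
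$$
$$
D(\lambda):=\inf_{f\in\mathcal H_0}\{\mathcal E(f)-\mathcal E(f_\rho)+\lambda\|f\|\}\le c_q\lambda^q\qquad(\lambda>0),\tag{4}
$$
$$
\rho_X\{x:|x-u|<h\}\ge c_\tau h^\tau\qquad(u\in X,\ 0<h\le1),\tag{5}
$$
$$
\|K_u-K_{u'}\|_\infty\le c_\gamma|u-u'|^\gamma\qquad(u,u'\in X).\tag{6}
$$
All constants and exponents are positive, with $q\le1$ and $\gamma\le1$. Put
$$
\vartheta=\min\Big\{\frac1{2-q},\ \frac1{(1+s)q+s},\ \frac{\gamma}{(2-q)\tau}\Big\}.
$$

**Theorem 1:** In the setting of Section II, where $|y|\le M$, assume (1) and (3)–(6). Let $A>0$, let $N$ be a real number with $1\le N\le Am/k$, and take $\lambda=N^{-\vartheta}$. For every $0<\delta<1$, with probability at least $1-\delta$,
$$
\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f_\rho)\le C\big(\log(2/\delta)+\log(N+1)\big)^{\max(1,\gamma/\tau)}N^{-\vartheta q}.\tag{7}
$$
The constant $C$ depends only on $A$, $M$, $\kappa$, and the constants and exponents in (3)–(6).

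The proof is in Appendix B. The two theorems of [4] correspond to two choices of $N$.

**Corollary 1 (Theorems 1 and 2 of [4]):** In the same setting, assume (1) and (3)–(6). Each of the following bounds holds with probability at least $1-\delta$, with $C$ independent of $m$ and $\delta$.

(a) Let $m^{(\beta)}=\big\lfloor m\big/\lceil(8m/\log(1/\varphi))^{1/2}\rceil\big\rfloor\ge1$ and $\lambda=(m^{(\beta)})^{-\vartheta}$. Then
$$
\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f_\rho)\le C\big(\log(2/\delta)+\log(m^{(\beta)}+1)\big)^{\max(1,\gamma/\tau)}(m^{(\beta)})^{-\vartheta q}.
$$

(b) Let $0<\alpha<\infty$, $\nu=\alpha/(\alpha+1)$, and $\lambda=m^{-\nu\vartheta}$. Then, for every $m\ge1$,
$$
\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f_\rho)\le C\big(\log(2/\delta)+\log(m+1)\big)^{\max(1,\gamma/\tau)}m^{-\nu\vartheta q}.
$$

*Proof:* Take $N=m^{(\beta)}=O(\sqrt m)$ in (a) and $N=m^\nu$ in (b). Since $k=O(\log(m+1))$, the number $A=\sup_m Nk/m$ is finite in both cases. ∎

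The exponents called $\vartheta_1$ and $\vartheta_2$ in [4] are $\vartheta$ and $\nu\vartheta$. Part (b) holds for every finite $\alpha>0$, whether or not the chain mixes with that exponent. Theorem 1 also allows $N=m/\log(m+1)$. For i.i.d. samples we may take $r=0$, $k=1$, and $N=m$, so these rates do not rely on the samples being dependent.

**Remark 1:** The text of [4] states the bound $|f_\rho|\le M$, while its proofs use $|y|\le M$, for example in its (29), (33), and (34). We have made the latter explicit, because the bounds are false under the former alone.

To see this, take $M=1$, $K\equiv1$, and i.i.d. samples with $x$ uniform on $[0,1]$. Let $y$ be symmetric and independent of $x$, with $\mathbb P\{|y|\ge v\}=v^{-3}$ for $v\ge1$. Then $f_\rho=0$, conditions (3)–(6) hold, and $f_{\mathbf z,\lambda}$ is the sample mean $\bar y$ soft-thresholded at $\lambda/2$. By symmetry,
$$
\mathbb P\{|\bar y|\ge2\}\ge\tfrac12\mathbb P\{|y_1|\ge2m\}=1/(16m^3).
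$$
On this event the excess error equals $1$. For $\delta=1/(32m^3)$, however, both bounds in Corollary 1 tend to zero.

## IV. Conclusion

For bounded outputs and under (3)–(6), the generalization bounds of [4] follow from two elementary observations. First, observations of a u.e.M.c taken $O(\log m)$ steps apart obey the same product-moment bound as independent ones, up to a constant factor. Second, the sample only has to come close to most of the coefficient weight of one comparison function. Our results concern risk under the stationary distribution. We make no claim about the resampling algorithm or the experiments in [4].

## Appendix A

### A. Main Tools

The following lemma is the only place where the Markov property is used.

**Lemma 1:** Assume (1). Let $\xi:Z\to\mathbb R$ be measurable, with mean $\mu=\int\xi\,d\rho$ and sample mean $\bar\xi=\frac1m\sum_i\xi(z_i)$. Suppose that $|\xi|\le b$ and $\int\xi^2d\rho\le b\mu$ for some $b>0$. Then for each $t>0$, outside an event of probability at most $15e^{-t}$,
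$$
|\bar\xi-\mu|\le\frac\mu2+\frac{2bkt}{m}.\tag{8}
$$

*Proof:* By scaling, assume $b=1$, so that $0\le\mu\le1$. Fix a sign and put
$$
v=\pm(\xi-\mu)/2,\qquad w=e^{v-\mu/4}.
$$
Since $|v|\le1$, we have $0<w\le e$ and $e^v\le1+v+v^2$. Hence $\int w\,d\rho\le(1+\mu/4)e^{-\mu/4}\le1$. By (1) and the choice of $k$,
$$
\mathbb E[w(z_{i+k})\mid z_1,\dots,z_i]\le1+e\,r\varphi^k\le1+1/m .
$$
For $1\le j\le k$, let $W_j$ be the product of $w(z_i)$ over the indices $i\le m$ with $i\equiv j\pmod k$, an empty product being $1$. Removing factors one at a time by conditioning, and bounding the earliest by $e$, gives $\mathbb EW_j\le e(1+1/m)^m\le e^2$. The arithmetic–geometric mean inequality now yields
$$
\mathbb E\exp\Big\{\frac mk\Big(\pm\frac{\bar\xi-\mu}{2}-\frac\mu4\Big)\Big\}=\mathbb E\,(W_1\cdots W_k)^{1/k}\le\frac1k\sum_{j=1}^k\mathbb EW_j\le e^2 .
$$
By Markov's inequality, the expression in braces exceeds $t$ with probability at most $e^{2-t}$. Taking both signs gives (8), since $2e^2<15$. ∎

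We also record the usual properties of the square loss. Put
$$
\xi_f(x,y)=(f(x)-y)^2-(f_\rho(x)-y)^2=(f(x)-f_\rho(x))(f(x)+f_\rho(x)-2y).
$$
Its mean and sample mean are
$$
\mathcal R(f):=\mathcal E(f)-\mathcal E(f_\rho)=\int(f-f_\rho)^2d\rho_X,\qquad \mathcal R_{\mathbf z}(f):=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho).
$$
If $B\ge M$ and $\|f\|_\infty,\|f'\|_\infty\le B$, the two expressions for $\xi_f$ give
$$
|\xi_f|\le4B^2,\qquad\int\xi_f^2\,d\rho\le16B^2\mathcal R(f),\qquad|\xi_f-\xi_{f'}|\le4B\|f-f'\|_\infty.\tag{9}
$$
Thus Lemma 1 applies to $\xi_f$ with $b=16B^2$. Moreover, $\mathcal R$ and $\mathcal R_{\mathbf z}$ are $4B$-Lipschitz on the functions bounded by $B$.

## Appendix B

### A. Proof of the Main Result

We write $\lesssim$ for an inequality up to a constant of the kind allowed in Theorem 1. Set
$$
\varepsilon=\lambda^q,\qquad t=\log(45/\delta)+(\gamma/\tau)\log N .
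$$
Then $t\ge1$ and $15e^{-t}=(\delta/3)N^{-\gamma/\tau}\le\delta/3$. The three entries in the definition of $\vartheta$ give, respectively,
$$
\frac{\lambda^{2q-2}}{N}\le\varepsilon,\qquad\frac{(\lambda\varepsilon)^{-s}}{N}\le\varepsilon,\qquad\frac{\lambda^{2q-2}}{N^{\gamma/\tau}}\le\varepsilon.\tag{10}
$$
Since $\lambda\le1$ and $q\le1$, the first also gives $1/N\le\varepsilon$. In each use of Lemma 1 we bound $k/m$ by $A/N$.

By (4), we can fix a nonrandom function $g=\sum_ja_jK_{u_j}$ whose total weight $a=\sum_j|a_j|$ satisfies
$$
\mathcal R(g)+\lambda a\le2c_q\varepsilon.\tag{11}
$$
Put $B=M+\kappa a$. Then $\|g\|_\infty\le B$ and $a,B\lesssim\lambda^{q-1}$.

*1) Sample Error Estimates:* Apply Lemma 1 to $\xi_g$. By (10) and (11), with probability at least $1-\delta/3$,
$$
\mathcal R_{\mathbf z}(g)\le\tfrac32\mathcal R(g)+32B^2At/N\lesssim t\varepsilon.\tag{12}
$$

By (3) and (10), the ball $(M^2/\lambda)B_1$ has a nonrandom $\varepsilon$-net $F$ with
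$$
\log|F|\le c_s\big(M^2/(\lambda\varepsilon)\big)^s\lesssim N\varepsilon .
$$
Apply Lemma 1 to $\xi_{\pi(f')}$ for each $f'\in F$, with $t+\log|F|$ in place of $t$. By the union bound, with probability at least $1-\delta/3$,
$$
\mathcal R(\pi(f'))-2\mathcal R_{\mathbf z}(\pi(f'))\le64M^2A\,\frac{t+\log|F|}{N}\lesssim t\varepsilon\qquad\text{for all }f'\in F.\tag{13}
$$

*2) Hypothesis Error Estimation:* Define $h>0$ by $c_\tau h^\tau=5At/N$. If $h>1$, then $t\varepsilon\ge t/N>c_\tau/(5A)$. In that case $\mathcal R(\pi(f_{\mathbf z,\lambda}))\le4M^2\lesssim t\varepsilon$ for every sample, which implies (7). So assume $h\le1$.

Call an index $j$ *missed* if no input $x_i$ satisfies $|x_i-u_j|<h$. By (5), the indicator of this ball has mean $\mu\ge5At/N$, so $\mu/2-2At/N>0$. Lemma 1 with $b=1$ therefore shows that $j$ is missed with probability at most $15e^{-t}$. Consequently the missed weight $a'=\sum_{j\text{ missed}}|a_j|$ satisfies
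$$
\mathbb Ea'\le15e^{-t}a=(\delta/3)\,aN^{-\gamma/\tau}.
$$
By Markov's inequality, $a'\le aN^{-\gamma/\tau}$ with probability at least $1-\delta/3$.

Form $\tilde g$ from $g$ by deleting the missed terms and moving every other center $u_j$ to an input within distance $h$. The series converges absolutely, so we may collect the terms at each input. This shows that $\tilde g\in\mathcal H_{K,\mathbf z}$, $\Omega_{\mathbf z}(\tilde g)\le a$, and $\|\tilde g\|_\infty\le B$. By (6), with probability at least $1-\delta/3$,
$$
\|\tilde g-g\|_\infty\le c_\gamma ah^\gamma+\kappa a'\lesssim a\,(t/N)^{\gamma/\tau}.\tag{14}
$$

*Proof of Theorem 1:* With probability at least $1-\delta$, the estimates (12)–(14) all hold. Fix such a sample and write $f=f_{\mathbf z,\lambda}$.

Comparison with the zero function in (2) gives $\lambda\|f\|\le\lambda\Omega_{\mathbf z}(f)\le M^2$. Hence some $f'\in F$ satisfies $\|\pi(f)-\pi(f')\|_\infty\le\|f-f'\|_\infty\le\varepsilon$. By (9), replacing $f'$ with $f$ changes the left side of (13) by at most $12M\varepsilon$. Therefore
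$$
\mathcal R(\pi(f))-2\mathcal R_{\mathbf z}(\pi(f))\lesssim t\varepsilon.\tag{15}
$$

Since $|y_i|\le M$, clipping does not increase the empirical error. Comparison with $\tilde g$ in (2), followed by (9)–(12) and (14), gives
$$
\begin{aligned}
\mathcal R_{\mathbf z}(\pi(f))&\le\mathcal R_{\mathbf z}(\tilde g)+\lambda a\\
&\le\mathcal R_{\mathbf z}(g)+\lambda a+4B\|\tilde g-g\|_\infty\\
&\lesssim t\varepsilon+\lambda^{2q-2}(t/N)^{\gamma/\tau}\le(t+t^{\gamma/\tau})\,\varepsilon .
\end{aligned}
$$
Together with (15), this yields $\mathcal R(\pi(f))\lesssim t^{\max(1,\gamma/\tau)}\varepsilon$. Since $\varepsilon=N^{-\vartheta q}$ and $t\lesssim\log(2/\delta)+\log(N+1)$, the bound (7) follows. ∎
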